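# Collaborative Learning with a Dishonest Majority Is Equivalent to Learning from an Imprecise Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community can learn much faster than any of its members, even when most of them lie and costs change over time. Awerbuch and Kleinberg proved this for the problem of choosing among finitely many unrelated resources. We determine which structured problems have the same property. For an arbitrary set of resources and an arbitrary convex class of time-varying costs, we compare the community with a single learner who sends parallel streams of queries to a value oracle. The oracle may distort each stream by a total squared error of 1. We show that each of these models simulates the other, by black-box reductions running in polynomial time. For fixed accuracy, this has two consequences.

(1) With polynomially many agents, the convergence time of every such problem equals the learner's, up to polylogarithmic factors.

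(2) Whatever can be learned in polylogarithmic time when 1% of the agents are dishonest can be learned in polylogarithmic time, by the same number of agents, when 99% are dishonest.

Going from 0% to 1%, by contrast, raises the convergence time of bandit convex optimization in dimension $d$ from $O(1)$ to $\widetilde\Theta(d)$. Our main tool is a protocol by which $n$ agents track $m$ arbitrarily changing costs for $T$ rounds, with total squared error $\widetilde O(1+mT/n)$ on every one of them.

## 1 Introduction

*Trust, but verify.*
— Russian proverb

Awerbuch and Kleinberg [5] studied a population of agents who repeatedly select resources, observe the cost of their own selections, and exchange messages. Their algorithm TrustFilter reaches small regret in polylogarithmic time, provided that the like-minded honest agents number a constant fraction of all agents and resources. They closed by asking about more structured decision problems, and about lower bounds on convergence time.

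Both questions are cases of a more general one: *what can a community learn when its members cannot trust each other?* Three obstacles stand in the way of an answer.

**No majority.** Votes and medians are controlled by the adversary.

**No second look.** Costs change, so a dispute about yesterday's cost cannot be settled by measuring it again.

**No known structure.** Advice about what to select can be judged by following it. But an algorithm for a structured problem also needs facts about resources it would never recommend, and it may combine those facts in any way.

We show that, despite these obstacles, dishonesty has the same simple effect in every problem. It limits the precision with which costs can be known, and the limit depends little on how many agents are dishonest.

### 1.1 Our approach

We define a game with one learner, no sampling noise and no other agents. In each step the learner asks for the costs of $w$ resources, one on each of $w$ *lanes*. An adversarial oracle answers, subject to one rule: on each lane, the squared errors sum to at most 1 over the whole game.

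In one direction, we show that a small dishonest minority can make the whole population look exactly as if its observations came from such an oracle. Every collaborative protocol therefore contains a learner for the game.

The other direction is the main work. We build the oracle out of agents who are mostly dishonest. Methods from robust statistics control the error averaged over lanes. That is not enough, since the adversary can concentrate all of the error on the one lane that matters. Our algorithm, Spotlight, directs the community's sampling toward whichever lane is currently worst, although nobody knows which lane that is. A bound on the sampling-weighted error then becomes a bound on every lane.

### 1.2 Comparison with existing work

#### 1.2.1 Learning with dishonest agents

The earlier results known to us treat one problem at a time. They cover finitely many resources [5], dynamic regret [4], expert advice with full feedback [8], stochastic multi-armed bandits [20], and stochastic linear bandits with an honest majority [16]. General theories of adversarial bandit problems [12,13] concern a single learner. Our results apply to all convex cost classes, with no dependence on the size or dimension of the class. From [5] we take the idea of adding regret bounds along a path of reliable vertices that the algorithm cannot identify.

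#### 1.2.2 Reconstructing a table of values

Alon et al. [1] reconstruct static binary preferences. Augustine et al. [3] let peers download a static, noiseless array despite a Byzantine majority, and one of their protocols doubles the segment that each peer handles, much as our tree does. These protocols settle disagreements by querying the disputed entry again. We cannot do that, and our observations are noisy.

#### 1.2.3 Robust statistics

List-decodable mean estimation is due to Charikar, Steinhardt and Valiant [7]. Kane et al. [14] estimate a time-varying mean online, when most sensors are honest and all of them see every coordinate. Our decoding subroutine combines the multifilter of [9,10] with the recursive analysis of [14]. The oracle game is a relative of Kearns's statistical query model [15]. Our lower-bound simulation is an adaptive version of the mixture argument used for untrusted batches [17].

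## 2 Statement of the Problem and the Results

There are $n\ge2$ agents and an arbitrary set $Y$ of resources. Before the start, an adversary picks a set $H$ of at least $\alpha n$ honest agents, and it controls the others. The agents know $\alpha$ but not $H$. Each round $t=1,\dots,T$ has three parts.

1. The adversary fixes a cost function $c_t:Y\to[0,1]$. For each agent and each resource $y$, it also fixes a distribution on $[0,1]$ with mean $c_t(y)$.
2. Fresh public and private coins are tossed, and each agent $x$ selects a resource $y_t(x)$. Each honest agent observes an independent draw from the corresponding distribution.
3. The agents post messages on a public channel.

The adversary sees every coin, observation and message as soon as it exists. Honest agents with other tastes may be counted as dishonest, so our upper bounds hold for every coalition of size at least $\alpha n$. In the model of [5], public coins can be produced by taking the exclusive-or of simultaneous messages. Unlike [5], we assume that $\alpha$ is known and that the noise is independent across agents.

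A *problem* consists of $Y$ and a family of convex sets of functions $Y\to[1/4,3/4]$. The restricted range leaves room for noise. A cost sequence is *admissible* if it is fixed in advance and all its terms lie in one of these sets. A family with a single member describes adversarially changing costs, and a family of singletons describes static costs. The normalized regret of a protocol is

$$\hat R=\frac1{|H|T}\sum_{x\in H}\mathbf E\sum_{t=1}^T c_t(y_t(x))-\inf_{y\in Y}\frac1T\sum_{t=1}^Tc_t(y).$$

The *convergence time* $\tau(n,\alpha,\delta)$ is the least $T$ for which some protocol guarantees $\hat R\le\delta$ on all admissible sequences, whatever the dishonest agents do.

In the *oracle game* with width $w$ and budget $B$, an admissible sequence is again fixed. In step $t$, a randomized learner names a decision $d_t\in Y$ and queries $y_{t,1},\dots,y_{t,w}\in Y$. The oracle knows the costs and all coins tossed so far. It returns answers $a_{t,j}\in[0,1]$ subject to

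$$\sum_t\big(a_{t,j}-c_t(y_{t,j})\big)^2\le B\qquad\text{for each lane }j.$$

The learner pays only for its decisions, and its regret is normalized as above. Let $\tau^*(w,\delta)$ be the least number of steps in which a learner can guarantee regret at most $\delta$ when $B=1$.

### 2.1 Our results

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Take any problem, any $n\ge2$ and $w\ge1$, and any $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. Write $\tau^*=\tau^*(w,\delta)$. Then*

$$\text{(a)}\qquad \tau(n,\alpha,5\delta)\le\left(\frac{\ln(nw\tau^*/\delta)}{\alpha\delta}\right)^{C}\tau^*\left(1+\frac{w\tau^*}n\right),$$

$$\text{(b)}\qquad \tau^*(n,3\delta)\le\left\lceil\frac{128\ln(n/\delta)}{(1-\alpha)^2\delta^2}\right\rceil\tau(n,\alpha,\delta).$$

Both reductions use the given algorithm as a black box. Their computational overhead is polynomial, counting real arithmetic and eigenvector computations as elementary.

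The oracle game does not mention $\alpha$, so the theorem relates all fractions of dishonest agents to each other.

**Corollary 2.2.** *Fix $\alpha,\alpha'\in(0,1)$ and $\delta\le1/6$. For any problem, let $\tau=\tau(n,\alpha',\delta)$. Then*

$$\tau(n\tau,\alpha,15\delta)\le\tau\cdot\mathrm{polylog}(n\tau)\qquad\text{and}\qquad\tau(n,\alpha,15\delta)\le\tau^2\cdot\mathrm{polylog}(n\tau).$$

It also identifies the problems to which the conclusion of [5] extends.

**Corollary 2.3.** *Fix $\alpha\in(0,1)$ and a sequence of problems indexed by $N$. The following are equivalent.*

*(i) For each fixed $\delta$, some $\mathrm{poly}(N)$ agents have convergence time $\mathrm{polylog}(N)$.*

*(ii) For each fixed $\delta$, there are a precision $\zeta=1/\mathrm{polylog}(N)$ and a learner making $\mathrm{polylog}(N)$ steps of $\mathrm{poly}(N)$ queries, whose regret is at most $\delta$ whenever all answers are accurate to within $\zeta$.*

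Spotlight itself gives a reconstruction theorem, which allows adaptively chosen costs.

**Theorem 2.4.** *Let $|Y|=m$ and $\varepsilon\in(0,1/2]$. There is a polynomial-time protocol in which each agent $x$ outputs an estimate $\hat c^{\,x}_t$ of $c_t$ at the end of round $t$. With probability at least $1-\varepsilon$, all but an $\varepsilon$ fraction of the honest agents satisfy*

$$\max_{y\in Y}\sum_{t=1}^T\big(\hat c^{\,x}_t(y)-c_t(y)\big)^2\le\frac1\varepsilon\left(\frac{\ln(nmT/\varepsilon)}\alpha\right)^{O(1)}\left(1+\frac{mT}n\right).$$

A term of order $\min\{T,mT/n\}$ is needed in expectation even without liars. Take independent uniform costs and Bernoulli observations. A cost observed by $k$ agents has expected posterior variance $1/(6(k+2))$. By convexity, the average resource then has expected total error at least $T/(6(n/m+2))$.

Finally, we apply Theorem 2.1 to two problems with infinitely many resources and time-varying costs.

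**Theorem 2.5.** *Fix $\alpha\in(0,1)$ and $\delta\le1/30$, and let $d\ge2$.*

*(a) For smooth convex costs on the probability simplex in $\mathbb R^d$, we have $\tau(n,\alpha,\delta)\le(1+d/n)\,\mathrm{polylog}(nd)$.*

*(b) For 1-Lipschitz convex costs on the Euclidean unit ball of $\mathbb R^d$, and every $n\ge d^2$,*

$$\Omega(d/\log^2n)\le\tau(n,\alpha,\delta)\le d\cdot\mathrm{polylog}(n),\qquad\text{whereas}\qquad\tau(n,1,\delta)=O(1).$$

## 3 The Algorithm Spotlight

Spotlight serves $m=2^D\ge2$ lanes for $P$ *phases*. Its other parameters are an integer $r\ge1$, a probability $\rho\in(0,1]$ and a failure probability $\varepsilon\le1/2$. Each phase lasts $s=\lceil r/\rho\rceil$ rounds. In this section $t$ indexes phases.

At the start of phase $t$, each lane $j$ is pointed at a resource $y_{t,j}$ determined by public information. Let $f_t(j)$ be the average cost of that resource over the phase. Costs may be chosen adaptively. Put

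$$\beta=1+\frac{mP}{nr},\qquad\Lambda=\ln\frac{4m(nr+mP)}\varepsilon,\qquad\gamma=\frac\alpha4,\qquad L=\lfloor4/\gamma^2\rfloor .$$

We call the elements of $[L]=\{1,\dots,L\}$ *labels*.

**Theorem 3.1.** *Spotlight uses each agent in each round independently with probability $\rho$. After each phase $t$ it publishes vectors $F^1_t,\dots,F^L_t\in[0,1]^m$. With probability at least $1-\varepsilon$, there is a label $\ell^*$ such that*

$$\sum_{t=1}^P\big(F^{\ell^*}_t(j)-f_t(j)\big)^2=O(\alpha^{-13}\Lambda^8\beta)\qquad\text{for every lane }j.$$

We have not optimized the exponents. What matters is that one label serves all lanes and all phases.

### 3.1 Intuition

Suppose that the members of a committee sample lanes from a public distribution $p_t$. From their reports we can compute a short list of estimates, one of which has small $p_t$-weighted error. We would like $p_t$ to favor the lanes where the published estimates are wrong. The difficulty is that measuring an error requires knowing the truth.

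Arrange the lanes as the leaves of a binary tree, with a committee at each internal node. Each child of a node nominates a few distributions over its own lanes, on which it believes the published error is large. The node's committee samples from these distributions. It therefore knows the truth well enough to compare the nominations, although it may know little about any single lane. It combines them by multiplicative weights and passes the result upward.

We do not know which entry of a committee's list is accurate, so every entry makes its own nomination. The accurate entries form a path from each leaf to the root. Along this path, a large error on one lane forces a large weighted error at the root.

### 3.2 The online list decoder

Let $\varphi_1,\dots,\varphi_N$ be vectors consisting of $P$ blocks each. Block $t$ of every vector is revealed at step $t$. The following proposition is proved in Section 4.

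**Proposition 3.2.** *Given $\gamma$ and $\sigma$, a deterministic polynomial-time algorithm outputs, after each step $t$, block $t$ of $L$ vectors $\hat z^1,\dots,\hat z^L$. Suppose that a set $G\subseteq[N]$ with $|G|\ge\gamma N$ and a vector $z$ satisfy*

$$\sum_{i\in G}\langle v,\varphi_i-z\rangle^2\le\sigma^2|G|\qquad\text{for all unit vectors }v.\tag{1}$$

*Then $\min_\ell\|\hat z^\ell-z\|^2=O(\gamma^{-8}\sigma^2\log^2(2P))$.*

We use it with $\sigma^2=C_1\Lambda^4\beta/\alpha$, for a sufficiently large constant $C_1$. Its error bound is then at most $\Gamma^2=C_2\alpha^{-9}\Lambda^6\beta$, for another constant $C_2$.

### 3.3 The algorithm Spotlight

**Committees.** Take a complete binary tree whose leaves are the lanes, and let $m_u$ be the number of leaves below node $u$. Each agent has $r$ *seats*. Public coins place each seat at an independent, uniformly random leaf. The committee $S_u$ of an internal node $u$ consists of the seats below $u$. In phase $t$ the node has a public distribution $p^u_t$ on the lanes below it, defined in (2).

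**Sampling.** In each round, each agent goes *on duty* with probability $\rho$. It then picks one of its seats $i$ uniformly, one of the $D$ internal nodes $u$ above that seat uniformly, and a lane $j\sim p^u_t$. It selects $y_{t,j}$, observes $o$, and posts $(i,u,j,o)$. Malformed posts are ignored.

**Decoding.** Let $\theta=\rho/(rD)$, so that $\theta s\ge1/D$. For $i\in S_u$, define block $t$ of a vector $\varphi^u_i$ by

$$\varphi^u_{i,t}(j)=\frac{\text{sum of the values }o\text{ in the posts }(i,u,j,o)\text{ of phase }t}{\theta s\sqrt{p^u_t(j)}} .$$

Feed these vectors to a decoder belonging to $u$, obtaining $\hat z^{u,k}$ for $k\in[L]$. Let $f^{u,k}_t(j)$ be $\hat z^{u,k}_t(j)/\sqrt{p^u_t(j)}$, clipped to $[0,1]$. The published estimates are $F^\ell=f^{\mathrm{root},\ell}$.

**Nominations.** For each node $u$ and labels $\ell,k$, we define a distribution $q^{\ell,u,k}_t$ on the lanes below $u$. It indicates where $F^\ell$ is wrong, according to label $k$ at $u$. At a leaf it is the point mass.

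At an internal node $u$ there are $2L$ *options* $a=(v,k')$, where $v$ is a child of $u$ and $k'\in[L]$. The gain of option $a$ in phase $t$ is

$$g^{\ell,u,k}_t(a)=\sum_jq^{\ell,a}_t(j)\big(F^\ell_t(j)-f^{u,k}_t(j)\big)^2\in[0,1].$$

Let $\eta=1/(2D)$. Define $q^{\ell,u,k}_t$ as the mixture of the distributions $q^{\ell,a}_t$, with weights proportional to $\prod_{t'<t}(1+\eta g^{\ell,u,k}_{t'}(a))$. Finally, set

$$p^u_t(j)=\frac1{2m_u}+\frac1{4L^2}\sum_{\ell}\sum_a q^{\ell,a}_t(j).\tag{2}$$

These distributions depend only on earlier phases. Every agent can compute them from the public channel, working from the leaves upward.

### 3.4 Analysis of the reports

If $\alpha nr<8\Lambda m$, then $P\le8\Lambda\beta/\alpha$, and any estimates in $[0,1]$ satisfy Theorem 3.1. We therefore assume $\alpha nr\ge8\Lambda m$. Let $G_u$ be the set of honest seats in $S_u$, and put $z^u_t(j)=\sqrt{p^u_t(j)}\,f_t(j)$.

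**Lemma 3.3.** *With probability at least $1-\varepsilon$, every internal node $u$ has $|G_u|\ge\gamma|S_u|$, and (1) holds for $G_u$, the vectors $\varphi^u_i$ and $z^u$.*

*Proof.* Fix $u$, and let $\bar N=nrm_u/m$ be the expected size of $S_u$. By Chernoff bounds, $|S_u|\le2\bar N$ and $h:=|G_u|\ge\alpha\bar N/2$, except with probability $2e^{-\Lambda}$. Condition on such a seating.

We use the matrix Freedman inequality [19, Corollary 1.3]. Let $X_1,X_2,\dots$ be $d_1\times d_2$ martingale differences with $\|X_k\|\le R$. Suppose that $\sum_k\mathbf E_{k-1}X_kX_k^{\top}$ and $\sum_k\mathbf E_{k-1}X_k^{\top}X_k$ always have norm at most $V$. Then

$$\Pr\Big[\big\|\textstyle\sum_kX_k\big\|\ge\xi\Big]\le(d_1+d_2)\exp\Big(-\dfrac{\xi^2/2}{V+R\xi/3}\Big).$$

Let $\Xi$ be the $h\times m_uP$ matrix with rows $\varphi^u_i-z^u$ for $i\in G_u$. Consider one honest agent in one round of phase $t$. Let $Z$ be its contribution to the matrix with rows $\varphi^u_i$, and let $c$ be that round's cost function.

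The matrix $Z$ has at most one nonzero entry. Since $p^u_t(j)\ge1/(2m_u)$, that entry is at most $D\sqrt{2m_u}$. For each of the agent's seats $i\in G_u$, entry $(i,(t,j))$ has conditional mean $\sqrt{p^u_t(j)}\,c(y_{t,j})/s$. Its conditional second moment is at most $1/(\theta s^2)\le D/s$.

Thus $\Xi$ is the sum of the martingale differences $Z-\mathbf EZ$, ordered by round and then by agent. We may take $R=2D\sqrt{2m_u}$. The matrices $\mathbf EZZ^\top$ and $\mathbf EZ^\top Z$ are diagonal, and they dominate their centered versions. Summing the second moments along a row gives at most $Dm_uP$, and along a column at most $Dh$. So we may take $V=D(h+m_uP)$.

Except with probability $(nr+mP)e^{-\Lambda}$, it follows that

$$\|\Xi\|^2=O(V\Lambda+R^2\Lambda^2)=O\big(\Lambda^2D^2(h+m_uP)\big).$$

Since $D=O(\Lambda)$ and $m_u/h\le2m/(\alpha nr)$, this is at most $\sigma^2h$, which is (1). A union bound over the internal nodes finishes the proof. □

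### 3.5 Analysis of Algorithm Spotlight

Assume the event of Lemma 3.3. The rest of the argument is deterministic. For a sequence $q=(q_t)$ of distributions on lanes, define the seminorm

$$\|e\|_q=\Big(\sum_t\sum_jq_t(j)\,e_t(j)^2\Big)^{1/2}.$$

Write $\|e\|_j$ when every $q_t$ is the point mass at $j$.

By Proposition 3.2, each internal node $u$ has a label $k(u)$ with $\|\hat z^{u,k(u)}-z^u\|\le\Gamma$. Clipping only reduces errors, so

$$\|f^{u,k(u)}-f\|_{p^u}\le\Gamma.\tag{3}$$

The next lemma converts weighted error into error on every lane.

**Lemma 3.4.** *For every label $\ell$ and lane $j$,*

$$\|F^\ell-f\|_j\le4L\,\|F^\ell-f\|_{p^{\mathrm{root}}}+O(DL\Gamma).$$

*The same holds with both seminorms restricted to any initial segment of the phases.*

*Proof.* Fix the segment, and restrict all sums to it. Put $k(j)=1$. For each node $u$ on the path from $j$ to the root, abbreviate $q^u=q^{\ell,u,k(u)}$. Let $u$ be an internal node of the path and $v$ its child on the path. Write $\tilde f=f^{u,k(u)}$.

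Consider the weights that define $q^u$. Their total starts at $2L$. In each phase it is multiplied by $1+\eta\bar g$, where $\bar g$ is the weighted average gain. These average gains sum to $\|F^\ell-\tilde f\|_{q^u}^2$. The gains of the option $(v,k(v))$ sum to $\|F^\ell-\tilde f\|_{q^v}^2$.

The weight of this option is at most the total weight. Since $\eta(1-\eta)g\le\ln(1+\eta g)\le\eta g$ for $g\in[0,1]$, we obtain

$$(1-\eta)\|F^\ell-\tilde f\|^2_{q^v}\le\|F^\ell-\tilde f\|^2_{q^u}+\frac{\ln2L}\eta .\tag{4}$$

By (2), the distribution of every option is pointwise at most $4L^2p^u_t$, and so is any mixture of them. Hence (3) shows that $\|\tilde f-f\|_{q^u}$ and $\|\tilde f-f\|_{q^v}$ are both at most $2L\Gamma$. Take square roots in (4) and apply the triangle inequality on each side:

$$(1-\eta)\|F^\ell-f\|_{q^v}\le\|F^\ell-f\|_{q^u}+4L\Gamma+\sqrt{2D\ln2L}.$$

The last two terms are $O(L\Gamma)$. Chain this inequality along the $D$ edges of the path. Since $(1-\eta)^D\ge1/2$,

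$$\tfrac12\|F^\ell-f\|_j\le\|F^\ell-f\|_{q^{\mathrm{root}}}+O(DL\Gamma).$$

The lemma follows because $q^{\mathrm{root}}_t\le4L^2p^{\mathrm{root}}_t$. □

*Proof of Theorem 3.1.* Take $\ell^*=k(\mathrm{root})$. By (3) and Lemma 3.4, every lane has squared error $O(D^2L^2\Gamma^2)=O(\alpha^{-13}\Lambda^8\beta)$. □

*Proof of Theorem 2.4.* Give each resource a lane, and duplicate resources to make the number of lanes a power of two. Run Spotlight with $r=\rho=s=1$ and $P=T$. As before, the bound is trivial unless $\alpha n\ge8\Lambda m$, and we assume the event of Lemma 3.3.

It remains for each agent to choose among the labels. All vectors below belong to the root, where agent $x$ has one vector $\varphi_x$. Put $A=2\Gamma+2\sigma\sqrt{L/\varepsilon}$.

Two labels $\ell,\ell'$ are *compared* at the first time that the revealed prefixes of $\hat z^\ell$ and $\hat z^{\ell'}$ are more than $A$ apart. Each agent $x$ then strikes out the label whose prefix is farther from that of $\varphi_x$, breaking ties arbitrarily. After the comparisons of round $t$, it outputs $F^\ell_t$ for its least remaining label $\ell$, or zero if none remains.

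Suppose that $x$ strikes out $\ell^*$ in the comparison with $\ell$. Let $v$ be the unit vector pointing from the prefix of $\hat z^{\ell^*}$ to that of $\hat z^\ell$. Then $\langle v,\varphi_x-\hat z^{\ell^*}\rangle>A/2$, so $\langle v,\varphi_x-z\rangle>\sigma\sqrt{L/\varepsilon}$. The vector $v$ does not depend on $x$, so (1) allows at most $\varepsilon|H|/L$ such honest agents. Hence all but $\varepsilon|H|$ honest agents keep $\ell^*$ forever.

For such an agent, any label $\ell$ that remains after round $t$ has its prefix within $A$ of $\hat z^{\ell^*}$, and hence within $A+\Gamma$ of $z$. By Lemma 3.4, its squared error through round $t$ is $O(L^2A^2+D^2L^2\Gamma^2)$ on every lane. Apply this bound at the last round in which each label is used, and sum over the $L$ labels. □

## 4 A list-decoding lemma

We now prove Proposition 3.2. The filtering and splitting operations follow [9,10], and the final step adapts [14].

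A *branch* is a weight vector $\omega\in[0,1]^N$ whose mass $|\omega|=\sum_i\omega_i$ is at least $\gamma N/2$. It owns $\lfloor(2|\omega|/(\gamma N))^2\rfloor\ge1$ labels. Initially there is one branch, the all-ones vector, which owns all $L$ labels. Set

$$\Delta=4\sigma/\gamma,\qquad W=2\Delta\lceil8/\gamma\rceil,\qquad\lambda=20W^2/\gamma=O(\sigma^2/\gamma^5).$$

At step $t$, restrict all vectors to their first $t$ blocks. For a branch $\omega$ with weighted mean $\mu$, consider the matrix $\sum_i\omega_i(\varphi_i-\mu)(\varphi_i-\mu)^\top$. As long as this matrix has an eigenvalue above $\lambda N$ for some branch, process that branch as follows.

Let $v$ be a corresponding unit eigenvector, and put $a_i=\langle v,\varphi_i\rangle$. Let $a_-$ be the least number such that $\{i:a_i\le a_-\}$ has mass at least $\gamma N/8$. Let $a_+$ be the greatest number such that $\{i:a_i\ge a_+\}$ has mass at least $\gamma N/8$.

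**Filter, if $a_+-a_-\le W$.** Put $\psi_i=(a_i-a_-)^2$, and let $\psi_{\max}$ be its maximum over the support of $\omega$. The branch has one child, with weights $\omega_i(1-\psi_i/\psi_{\max})$.

**Split, otherwise.** The interval $[a_-,a_+]$ contains $\lceil8/\gamma\rceil$ disjoint open intervals of length $2\Delta$. Choose one, $(b-\Delta,b+\Delta)$, of mass at most $\gamma N/8$. The branch has two children. One zeroes the weights with $a_i\ge b+\Delta$, and the other zeroes those with $a_i\le b-\Delta$.

The children replace the parent, except that children of mass below $\gamma N/2$ are discarded. Children take their labels from the parent. To see that there are enough labels in a split, let $M_-,M_0,M_+$ be the masses of the left tail, the middle interval and the right tail. Then $M_0\le\gamma N/8\le\min(M_-,M_+)$, so

$$(M_-+M_0)^2+(M_0+M_+)^2\le(M_-+M_0+M_+)^2 .$$

Every operation shrinks the support, so there are at most $LN$ operations in total. When no operation applies, each label outputs block $t$ of the weighted mean of its branch. Labels with no branch output zero.

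Call a child *safe* if at most a $\gamma/2$ fraction of the mass removed from its parent belongs to $G$. A weight vector reached through safe children has mass at least $|G|-\gamma N/2\ge|G|/2$ on $G$. In particular, it is not discarded.

**Lemma 4.1.** *If a branch was reached through safe children, then any operation on it produces a safe child.*

*Proof.* Let $a^*=\langle v,z\rangle$. In a split, take the child that removes the tail on the opposite side of $b$ from $a^*$. It removes mass at least $\gamma N/8$. By (1), at most $\sigma^2|G|/\Delta^2\le\gamma^2N/16$ of this mass belongs to $G$.

In a filter, $G$ has mass at least $|G|/2-\gamma N/4\ge|G|/4$ in $[a_-,a_+]$. By (1), $a^*$ lies within $2\sigma$ of this interval, so $|a^*-a_-|\le2W$. Therefore

$$\sum_{i\in G}\omega_i\psi_i\le2\sigma^2N+8W^2N\le\tfrac\gamma2\lambda N .$$

On the other hand, $\sum_i\omega_i\psi_i\ge\sum_i\omega_i\langle v,\varphi_i-\mu\rangle^2>\lambda N$. The mass removed from $i$ is proportional to $\omega_i\psi_i$, so the child is safe. □

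*Proof of Proposition 3.2.* Follow safe children from the initial branch to the end of step $P$. The final branch owns a label $\ell$, which all its ancestors also owned. Let $\omega^1\ge\dots\ge\omega^P$ be the weights that this label used for its outputs.

Fix $t$, let $\mu$ be the mean under $\omega^t$, and let $v$ be a unit vector supported on the first $t$ blocks. Since $G$ has mass at least $\gamma N/2$,

$$\frac{\gamma N}2\langle v,\mu-z\rangle^2\le2\sum_{i\in G}\omega^t_i\big(\langle v,\varphi_i-\mu\rangle^2+\langle v,\varphi_i-z\rangle^2\big)\le4\lambda N.$$

It follows that

$$\sum_i\omega^t_i\langle v,\varphi_i-z\rangle^2\le\lambda N+N\langle v,\mu-z\rangle^2\le9\lambda N/\gamma.$$

By Cauchy–Schwarz, every vector $\chi$ with $0\le\chi\le\omega^t$ therefore satisfies

$$\sum_{t'\le t}\Big\|\sum_i\chi_i(\varphi_{i,t'}-z_{t'})\Big\|^2\le|\chi|\cdot\frac{9\lambda N}\gamma .\tag{5}$$

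Let $J=\lceil\log_2P\rceil$, and put $\omega^t=0$ for $t>P$. For a dyadic interval $I\subseteq[1,2^J]$, define $\chi^I=\omega^{\min I}-\omega^{1+\max I}$. For each interval length the masses $|\chi^I|$ telescope, so $\sum_I|\chi^I|\le(J+1)N$.

The interval $[t,2^J]$ is a disjoint union of at most $J+1$ dyadic intervals $I$, each with $\min I\ge t$. The corresponding vectors $\chi^I$ sum to $\omega^t$. Using Cauchy–Schwarz and then (5),

$$\sum_{t=1}^P\Big\|\sum_i\omega^t_i(\varphi_{i,t}-z_t)\Big\|^2\le(J+1)\sum_{I:\min I\le P}\ \sum_{t\le\min I}\Big\|\sum_i\chi^I_i(\varphi_{i,t}-z_t)\Big\|^2\le\frac{9(J+1)^2\lambda N^2}\gamma .$$

Since $|\omega^t|\ge\gamma N/2$, we conclude that $\|\hat z^\ell-z\|^2\le36(J+1)^2\lambda/\gamma^3$. □

## 5 The two simulations

We first show that time can be exchanged for budget. This uses the convexity of the cost classes.

**Lemma 5.1.** *If a learner has regret at most $\delta$ with $T$ steps and budget $B$, then for every integer $K\ge1$ some learner of the same width has regret at most $\delta$ with $KT$ steps and budget $KB$.*

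*Proof.* Repeat each decision and each query $K$ times, and give the original learner the average answers. The averaged cost functions form an admissible sequence, and the normalized regret is unchanged. By Jensen's inequality, the averaged answers have squared error at most $B$ on each lane. □

### 5.1 From learners to protocols

*Proof of Theorem 2.1(a).* By Lemma 5.1, some learner has regret at most $\delta$ with $K\tau^*$ steps and budget $K$. Let $\mathcal A$ run this learner for $M$ consecutive *epochs*, restarting it each time. Here $M=\lceil C_3L\ln L/\delta^2\rceil$ for a large constant $C_3$.

Run Spotlight with $m$ equal to the least power of two that is at least $Lw$, and with

$$P=MK\tau^*,\qquad r=\lceil mP/n\rceil,\qquad\rho=\varepsilon=\delta .$$

Then $\beta\le2$. Choose $K$ to be at least the error bound of Theorem 3.1. That bound depends only polylogarithmically on $K$, so $K=(\ln(nw\tau^*/\delta)/(\alpha\delta))^{O(1)}$ suffices. The number of rounds is $T=Ps\le(2P/\delta)(1+mP/n)$, which is within the claimed bound.

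*The protocol.* The agents publicly simulate $L$ copies of $\mathcal A$, at one step per phase, using fresh public coins. Copy $\ell$ controls $w$ lanes of its own and receives the answers $F^\ell_t$ on them. Unused lanes point anywhere. The cost function of a step is the average over its phase, and these averages form an admissible sequence.

Each agent also runs the bandit algorithm Exp3.P [2], with the $L$ copies as arms. When off duty, it selects the current decision of the copy chosen by Exp3.P and feeds back the observed cost. When on duty, it feeds back zero.

*Some copy has small regret.* Let $R_\ell$ be the realized normalized regret of the decisions of copy $\ell$. Some care is needed, because the accurate label can depend on the copies' coins.

In each epoch, define a *shadow run* of copy $\ell$. It uses the same coins and answers as the copy, until an answer would exceed the budget $K$ on one of its lanes. From that step on it receives exact answers. Conditional on the earlier epochs, the shadow run faces a legal oracle. So its regret in the epoch lies in $[-1/2,1/2]$ and has conditional mean at most $\delta$.

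Let $Z_\ell$ be the average of these $M$ regrets. It is at most $\delta$ plus a martingale average with second moment at most $1/M$. Hence $\mathbf E\max_\ell Z_\ell\le\delta+\sqrt{L/M}$.

When Spotlight succeeds, copy $\ell^*$ coincides with its shadow in every epoch, so $R_{\ell^*}\le Z_{\ell^*}$. Allowing for the failure probability,

$$\mathbf E\min_\ell R_\ell\le2\delta+\sqrt{L/M}\le3\delta .$$

*Every honest agent does nearly as well.* Fix an honest agent. In each round, define the loss of arm $\ell$ to be zero if the agent is on duty. Otherwise, let it be the observation that the agent would get from the decision of copy $\ell$.

Against adaptive losses, the expected difference between the total loss of Exp3.P and that of the best arm in hindsight is $O(\sqrt{TL\ln L})$ [6, Chapter 3]. The conditional mean loss of an arm is at most the cost of its decision. The largest of the $L$ martingale deviations from these means has expectation at most $\sqrt{LT}$. Rounds on duty cost at most $\delta T$ in expectation. The agent's normalized regret is therefore at most

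$$3\delta+\delta+O\big(\sqrt{L\ln L/T}\big)\le5\delta ,$$

since $T\ge M$. □

### 5.2 From protocols to learners

*Proof of Theorem 2.1(b).* Take a protocol with $T=\tau(n,\alpha,\delta)$ rounds. Put

$$\nu=(1-\alpha)\delta,\qquad B=\frac{\nu^2}{128\ln(n/\delta)} .$$

We construct a learner with $T$ steps and regret at most $3\delta$ against budget $B$. Lemma 5.1 with $K=\lceil1/B\rceil$ then gives the result.

*The learner.* It simulates all $n$ agents following the protocol, and asks for the cost of $y_t(x)$ on lane $x$. It clips the answer $a_{t,x}$ to $[1/4,3/4]$, which only reduces the error. It then gives agent $x$ an independent Bernoulli observation $o_{t,x}$ with mean $a_{t,x}$. Its decision is the selection of a uniformly random agent. Its expected regret is thus $\mathbf E\bar R$, where $\bar R\in[-1/2,1/2]$ is the average normalized regret of all $n$ agents.

Fix the costs and the oracle. The *history* consists of the simulated protocol's coins and observations. The oracle could generate the learner's other coins itself, from their conditional distribution given the history. After fixing the oracle's own randomness, we may therefore assume that its answers are determined by the history so far.

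*The adversary.* We now produce nearly the same distribution of histories in a real execution. Let $P_{t,x}$ and $Q_{t,x}$ be the Bernoulli distributions with means $c_t(y_t(x))$ and $a_{t,x}$. Define

$$\pi_t(x)=(1-\nu)\prod_{t'\le t}\frac{P_{t',x}(o_{t',x})}{Q_{t',x}(o_{t',x})}.$$

Say that the history *stops* at the first $t$ for which some $\pi_t(x)>1-\nu/2$.

The adversary makes each agent honest independently with probability $1-\nu$. Honest agents receive observations from $P_{t,x}$. A dishonest agent follows the protocol, but uses a fabricated observation drawn independently from

$$\frac{Q_{t,x}-\pi_{t-1}(x)P_{t,x}}{1-\pi_{t-1}(x)} .\tag{6}$$

Before the history stops, (6) is a probability distribution. Indeed, $P_{t,x}/Q_{t,x}\le1+4\sqrt B\le1+\nu/2$ and $\pi_{t-1}(x)\le1-\nu/2$. After the history stops, the adversary fabricates arbitrary bits.

We claim that until then, given the history through round $t$, the agents are honest independently with probabilities $\pi_t(x)$. This holds for $t=0$. Suppose it holds for $t-1$. The new coins are independent of $H$. By (6), the observations of round $t$ are then independent with distributions $Q_{t,x}$, and Bayes' rule gives the claim for $t$.

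These are exactly the observation distributions that the learner uses. So the real and simulated histories have the same law up to and including the stopping round.

*The history rarely stops.* Work in the oracle game, and fix $x$. Let $b_t=a_{t,x}-c_t(y_t(x))$, and let $U_t=P_{t,x}(o_{t,x})/Q_{t,x}(o_{t,x})-1$. Given everything up to the oracle's answers in step $t$, the variable $U_t$ has mean zero and $|U_t|\le4|b_t|$.

By Hoeffding's lemma, $\exp\big(\xi\sum U_t-8\xi^2\sum b_t^2\big)$ is a supermartingale for each $\xi>0$. Take $\xi=\nu/(32B)$, and use $\sum b_t^2\le B$. The maximal inequality shows that the partial sums of $U_t$ reach $\nu/2$ with probability at most

$$\exp\big(-\nu^2/(128B)\big)=\delta/n.$$

If they never do, then $\pi_t(x)\le(1-\nu)e^{\nu/2}\le1-\nu/2$ throughout. So the history stops with probability at most $\delta$, and the two values of $\mathbf E\bar R$ differ by at most $\delta$.

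*The regret.* In the real execution, $|H|<\alpha n$ has probability at most $\delta$, by Markov's inequality. Conditional on any other value of $H$, the protocol's guarantee gives

$$\mathbf E[\bar R\mid H]\le\delta+\frac{n-|H|}{2n}.$$

Hence $\mathbf E\bar R\le\delta+\nu/2+\delta/2\le2\delta$ in the real execution, and $\mathbf E\bar R\le3\delta$ in the oracle game. □

### 5.3 The corollaries

Corollary 2.2 follows by applying part (b) with $\alpha'$, and then part (a) with $w=n$ and accuracy $3\delta$.

For Corollary 2.3, note that answers accurate to within $T^{-1/2}$ respect budget 1 over $T$ steps. So part (b) shows that (i) implies (ii).

Conversely, take a learner that needs precision $\zeta$. Repeat each of its steps $\lceil\zeta^{-2}\rceil$ times and average, as in Lemma 5.1. Under budget 1, every averaged answer is within $\zeta$ of the averaged cost. Part (a), with $n\ge w\tau^*$, now gives (i). □

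## 6 Convex costs

The proofs in this section never mention a dishonest agent. Throughout, $\zeta$ is a sufficiently small constant multiple of $\delta$.

*Proof of Theorem 2.5(a).* By *smooth* we mean twice differentiable, with second derivative at most 1 along every segment of the simplex parametrized by $[0,1]$.

The learner's decision is a point $y_t$. It queries $y_t$ and the $d$ points $(1-\zeta)y_t+\zeta e_i$. If the answers have precision $\zeta^2$, then the difference quotients $g_{t,i}$ are within $3\zeta$ of $\langle\nabla c_t(y_t),e_i-y_t\rangle$. They also satisfy $|g_{t,i}|\le1/\zeta$. By convexity,

$$c_t(y_t)-c_t(y)\le\langle g_t,y_t-y\rangle+6\zeta\qquad\text{for all }y.$$

Exponential weights on the vectors $g_t$ thus gives regret $6\zeta+O(\zeta^{-1}\sqrt{\log d/T})$. Averaging as in Section 5.3, we get $\tau^*(d+1,\delta/5)=O(\log d)$. Apply Theorem 2.1(a). □

*Proof of Theorem 2.5(b).* For $y\in(1-\zeta)Y$, let $\tilde c_t(y)$ be the average of $c_t$ over the ball of radius $\zeta$ about $y$. This function is convex, 1-Lipschitz and within $\zeta$ of $c_t$. By [11], for a uniformly random unit vector $u$,

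$$\nabla\tilde c_t(y)=\frac d\zeta\,\mathbf E\big[c_t(y+\zeta u)\,u\big].\tag{7}$$

*Upper bound.* At a point $y_t\in(1-\zeta)Y$, the learner draws a uniformly random orthonormal basis $u_1,\dots,u_d$. It queries $y_t+\zeta u_i$ on lane $i$, and takes a projected gradient step with $g_t=\zeta^{-1}\sum_ia_{t,i}u_i$.

We have $\|g_t\|\le\sqrt d/\zeta$. Let $b_t$ be the contribution of the oracle's errors to $g_t$. Then $\sum_t\|b_t\|^2\le d/\zeta^2$, and by (7) the vector $g_t-b_t$ has conditional mean $\nabla\tilde c_t(y_t)$. The regret bound for gradient descent [21] and Cauchy–Schwarz give, for every $y\in(1-\zeta)Y$,

$$\mathbf E\sum_t\big(\tilde c_t(y_t)-\tilde c_t(y)\big)\le\mathbf E\sum_t\langle g_t-b_t,y_t-y\rangle=O(\sqrt{dT}/\zeta).$$

Smoothing and shrinking add at most $3\zeta$ to the normalized regret. So $\tau^*(d,\delta/5)=O(d)$, and Theorem 2.1(a) applies.

*Lower bound.* We use a concentration argument of the kind found in [18]. Let the cost in every step be $\frac12+\frac14\langle\vartheta,y\rangle$, for a uniformly random unit vector $\vartheta$. The oracle answers $1/2$ as long as its budget permits, and answers exactly thereafter.

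Put $\kappa=\ln(20(n+1)d)$, and suppose that a learner of width $n$ uses $T\le d/(8\kappa)$ steps. The queries and decisions that it makes when all answers are $1/2$ are independent of $\vartheta$. Each such point $y$ has $|\langle\vartheta,y\rangle|>\sqrt{2\kappa/d}$ with probability at most $2e^{-\kappa}$. So with probability at least $0.9$, none of them does.

In that case the budget is never exhausted. Every decision then costs at least $3/8$, while the optimum costs $1/4$. Regret is never negative here, so its expectation exceeds $0.1\ge3\delta$. Thus $\tau^*(n,3\delta)=\Omega(d/\log n)$, and Theorem 2.1(b) applies.

*No dishonest agents.* Each agent selects a common point $y_t$ with probability $1-\zeta$. Otherwise it selects $y_t+\zeta u$ for its own random unit vector $u$, observes $o$, and posts $(d/\zeta^2)\,o\,u$. By (7), the sum of the posts divided by $n$ is an unbiased estimate of $\nabla\tilde c_t(y_t)$. Its second moment is at most $1+d^2/(\zeta^3n)=O(1)$. Gradient descent therefore reaches regret $\delta$ in $O(1)$ rounds. □

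## 7 Open Problems

We have characterized convergence time at fixed accuracy. Several finer questions remain.

(1) Corollary 2.2 either enlarges the population or squares the time. Can both losses be avoided at once?

(2) Our reductions lose factors polynomial in $1/\delta$, so they do not determine the optimal exponent of $T$ in the regret. Would an oracle game that charges for queries do so?

(3) Spotlight tolerates adaptively chosen costs, but Theorem 2.1 assumes that the cost sequence is fixed in advance. The obstacle is Lemma 5.1, in which repeating a query reveals it to the adversary. Does the equivalence hold for adaptive costs?

(4) Spotlight relies on a public channel. Can the oracle be built with only polylogarithmically many private messages per agent per round?

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. In *SPAA*, 2006.

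[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg. Distributed download from an external data source in faulty majority settings. arXiv:2412.19649.

[4] B. Awerbuch and T. P. Hayes. Online collaborative filtering with nearly optimal dynamic regret. In *SPAA*, 2007.

[5] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *Journal of Computer and System Sciences*, 74(8), 2008.

[6] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

[7] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[8] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265.

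[9] I. Diakonikolas, D. M. Kane, and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. arXiv:2006.10715.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*, 2018.

[11] A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

[12] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

[13] S. Hanneke and K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200.

[14] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. arXiv:2310.15932.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

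[16] A. Mitra, A. Adibi, G. J. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. arXiv:2206.02834.

[17] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *ITCS*, 2018.

[18] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NIPS*, 2015.

[19] J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

[20] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
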